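# Estimating the Error of the Best Lipschitz Fit on the Line with $\tilde O(1/\varepsilon^2)$ Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Error estimation asks how well the best function in a class fits a distribution, using far fewer labels than it would take to find that function. For $L$-Lipschitz regression on the line, Backurs, Blum and Gupta showed that $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels chosen from an unlabeled pool give additive accuracy $\varepsilon$, whatever the value of $L$. Evaluating a single fixed predictor takes $\Theta(\varepsilon^{-2})$ labels. We show that the smaller exponent is the right one. The optimal error splits into local terms and *seam costs*, the prices of joining adjacent fits. A *boundary stability theorem* shows that $n$ labels estimate a normalised seam cost to within $O(n^{-1/2})$, however complex the two fits are. The resulting algorithm, SEAM, is nonadaptive and uses $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ labels from a pool of size $O((1+L)/\varepsilon^2)$, for every distribution and every convex Lipschitz loss. The label bound is optimal up to logarithms. The method covers every convex penalty on increments, including total-variation and first-order Sobolev balls. It does not extend to all one-dimensional classes: we construct piecewise classes, over a base class of VC dimension at most six, that need $\Omega(\varepsilon^{-2-c})$ labels for a constant $c>0$.

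## 1 Introduction

Property testing can decide whether a class suits the data at a lower cost than learning (Kearns and Ron, 2000). In the active model of Balcan et al. (2012), the algorithm sees a large unlabeled sample and pays only for the labels it requests. Blum and Hu (2018) showed that in this model the error of the best union of $k$ intervals can be estimated with a number of labels independent of $k$. Backurs et al. (2020) proved the corresponding statement for regression. They estimate the optimal absolute error of $L$-Lipschitz functions on $[0,1]$ with $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels from a pool of size $O(L\varepsilon^{-4}\log(1/\varepsilon))$.

The exponent of $\varepsilon$ decides when such an estimate is useful. The whole class can be learned from $O((1+L)/\varepsilon^2)$ labels, so the known estimator saves labels only once $L$ exceeds about $\varepsilon^{-4}$. An estimator with $\tilde O(\varepsilon^{-2})$ labels saves as soon as $L$ exceeds a polylogarithm of $1/\varepsilon$.

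The obstacle is overfitting. Cutting the domain into blocks of length $1/(\varepsilon L)$ changes the optimum by $O(\varepsilon)$, but each block still has about $1/\varepsilon$ degrees of freedom. Its empirical optimum can therefore be biased by more than $\varepsilon$ until about $\varepsilon^{-3}$ labels have been drawn from it. We need to evaluate a block without ever fitting it accurately.

**Contributions.** The optimal cost of an interval, as a function of the value at one endpoint, is stable under subsampling up to an additive constant (Theorem 1). The overfitting bias lies in that constant and cancels in a seam cost. A partition into cells leaves only $O(\log(1/\varepsilon))$ levels of seams (Section 3.2). Sampling these levels gives an $O(\varepsilon^{-2}\log^4(1/\varepsilon))$-query estimator for every convex chain model (Theorem 5), and hence for Lipschitz regression (Theorem 6). Section 5 extends it to the whole error curve of variation and Sobolev balls. Section 6 shows that the exponent two is optimal, and that general piecewise classes do not attain it.

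## 2 Background

### 2.1 Error estimation and chain models

Let $\mathcal D$ be an unknown distribution of pairs $(x,y)$ with $x\in[0,1]$. The loss $\ell(z,y)\in[0,1]$ is convex and $1$-Lipschitz in $z\in[0,1]$. The case studied by Backurs et al. is $\ell(z,y)=|z-y|$ with $y\in[0,1]$. The squared, quantile, hinge and logistic losses qualify after rescaling. For a class $\mathcal F$ put
$$\operatorname{opt}(\mathcal F)=\inf_{f\in\mathcal F}\mathbb E\,\ell(f(x),y),$$
and let $\mathcal F_L$ be the class of $L$-Lipschitz functions $[0,1]\to[0,1]$.

The algorithm sees the $x$-coordinates of a *pool* of $N$ independent draws and may request any of their labels. It must return $\operatorname{opt}(\mathcal F)\pm\varepsilon$ with probability at least $2/3$. It is *nonadaptive* if its requests do not depend on labels. Throughout, $0<\varepsilon<1/2$.

On the sorted pool the problem becomes a *chain model*. Position $t\in[N]$ has a hidden loss $\varphi_t$, which one query reveals. The edge $(t,t+1)$ has a known penalty $\psi_t$. For an interval $I\subseteq[N]$ and weights $w_t\ge0$, define
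$$\Phi_I(w)=\min_{z\in[0,1]^I}\ \sum_{t\in I}w_t\varphi_t(z_t)+\lambda\Psi_I(z),\qquad \Psi_I(z)=\sum_{t,\,t+1\in I}\psi_t(z_{t+1}-z_t).\tag{1}$$
We omit $w$ when all weights equal one. The target is $\Phi_{[N]}/N$.

**Assumption 1 (Convex chain).** Each $\varphi_t:[0,1]\to[0,1]$ is convex and $1$-Lipschitz. Each $\psi_t:[-1,1]\to[0,\infty]$ is convex and lower semicontinuous, with $\psi_t(0)=0$. The multiplier $\lambda$ lies in $[1,2]$.

For Lipschitz regression, $\varphi_t=\ell(\cdot,y_t)$, and $\psi_t(d)$ is $0$ if $|d|\le L(x_{t+1}-x_t)$ and $\infty$ otherwise. The multiplier matters only in Section 5.

By *random weights* we mean independent nonnegative variables $w_t$ of mean one, each taking finitely many values. We write $v_I=\sum_{t\in I}\operatorname{Var}w_t$. An *$n$-sample* of $I$ sets $w_t=1/p$ with probability $p=\min\{1,n/|I|\}$ and $w_t=0$ otherwise. It needs at most $n$ queries in expectation, and
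$$v_I\le |I|^2/n.\tag{2}$$

### 2.2 Estimating the optimal error

Balcan et al. (2012) test unions of intervals in the active model; Hanneke and Yang (2018) test more general piecewise functions; and Blum and Hu (2018) estimate the distance to unions of intervals with $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels. Kong and Valiant (2018) estimate the optimal error of linear models under distributional assumptions. Berman et al. (2014) give $L_1$ testers for the Lipschitz property and tolerant $L_1$ testers for monotonicity. The closest work is Backurs et al. (2020), whose bound is the best we know for our problem. We use their device of joining long blocks across short, suitably offset gaps.

Several other ingredients are established techniques. The boundary functions below are the messages of dynamic programming on a chain (see Kolmogorov et al., 2016). Our exchange argument is in the style of discrete convex analysis (Murota, 2003), and its conclusion resembles the Lipschitz continuity of the Skorokhod map (Kruk et al., 2007). The sampling scheme is multilevel Monte Carlo (Giles, 2008), with two indices as in Haji-Ali et al. (2016).

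**Why fitting a block is not enough.** Put equal mass on $m$ points spaced $1/L$ apart, with labels that are fair coin flips. The Lipschitz constraint is vacuous and the optimal absolute error is $1/2$. With $n\ge m$ labels, the empirical optimum falls short of $1/2$ by order $\sqrt{m/n}$. For $m=1/\varepsilon$, the plug-in estimate thus needs order $\varepsilon^{-3}$ labels in a single block.

## 3 Structure of convex chains

### 3.1 Boundary stability: seam costs do not overfit

Fix one endpoint of $I$. Let $V_I^w(a)$ be the minimum in (1) when the value at that endpoint is constrained to equal $a$, and let $V_I$ be the same function for unit weights. Write $\operatorname{osc}g=\max g-\min g$ for a continuous function $g$ on $[0,1]$.

**Theorem 1 (Boundary stability; proved in Appendix B).** *For any random weights,*
$$\mathbb E\bigl[\operatorname{osc}(V_I^w-V_I)^2\bigr]\le 8v_I.$$

The bound does not involve the penalties. In the example above, $V_I^w$ lies far below $V_I$, but by nearly the same amount at every $a$.

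Suppose $I$ is split into adjacent intervals $I_1,I_2$. The *seam cost* of the split is
$$\Delta_I(w)=\Phi_I(w)-\Phi_{I_1}(w)-\Phi_{I_2}(w).$$
It depends on the two sides only through their boundary functions, and is unchanged if a constant is added to either.

**Corollary 2 (Seam stability; proved in Appendix B).** *For any random weights, $\mathbb E(\Delta_I(w)-\Delta_I)^2\le16v_I$.*

### 3.2 Cells: $O(\log(1/\varepsilon))$ levels for every $N$

Repeated splitting expresses $\Phi_{[N]}$ through seam costs, but on $\log N$ levels. We now discard both the lowest and the highest levels.

Call an interval $I$ *flexible* if it carries both a nondecreasing sequence from $0$ to $1$ and a nonincreasing sequence from $1$ to $0$, each with $\Psi_I\le|I|$. A singleton is never flexible. Partition $[N]$ from left to right into *cells* $C_1,\dots,C_m$, each the longest nonflexible interval starting at the first uncovered position. For $i<m$, the cell $C_i$ together with the next position is flexible. The cells depend only on the known penalties.

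**Lemma 3 (Cheap cuts; proved in Appendix C).** *Let $A\subseteq[m-1]$, and cut $[N]$ into blocks after each cell $C_i$ with $i\in A$. Then*
$$0\le\Phi_{[N]}-\sum_{\text{blocks }I}\Phi_I\le4\sum_{i\in A}|C_i|.$$

Within a cell, an optimal fit has little variation. Let $\Lambda_C(w)$ be the minimum in (1) over those $z\in[0,1]^C$ with $\sum_t|z_{t+1}-z_t|\le3$. Put $\kappa=33^2$.

**Lemma 4 (Cell stability; proved in Appendix C).** *Every cell $C$ satisfies $\Lambda_C=\Phi_C$. For any random weights, $\mathbb E(\Lambda_C(w)-\Phi_C)^2\le\kappa v_C$.*

## 4 The SEAM algorithm: $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ labels overall

Every term of the decomposition can now be estimated at the parametric rate. The algorithm evaluates many terms roughly and corrects the bias with a few accurate evaluations.

**Algorithm 1 (SEAM).**

1. Build the cells. Let $2^D$ be the least power of two that is at least $16/\varepsilon$.
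2. Choose the residue $r$ modulo $2^D$ that minimises $\sum_{i\equiv r}|C_i|$. Cut after every cell $C_i$ with $i\equiv r$ and $i<m$.
3. In each block, build a binary tree of depth at most $D$ whose leaves are its cells, in order. A node $\nu$ covers an interval $I_\nu$. Its term $T_\nu(w)$ is $\Lambda_{I_\nu}(w)$ if $\nu$ is a leaf, and the seam cost between its children otherwise. Put $W=\sum_\nu|I_\nu|$.
4. Let $J$ be the least positive integer with $7\kappa(D+1)^2J2^{-J}\le\varepsilon^2/40$.
5. For each $j=1,\dots,J$, prepare $2^{J-j}$ independent trials. A trial draws a node $\nu$ with probability $|I_\nu|/W$, then a $2^j$-sample $w$ and a $2^{j-1}$-sample $w'$ of $I_\nu$.
6. If more than $30J2^J$ weights are nonzero in total, return $0$. Otherwise query their positions.
7. For a trial of level $j$, put $X_j=T_\nu(w)/|I_\nu|$ and $X_{j-1}=T_\nu(w')/|I_\nu|$, except that $X_0=0$. Let $\bar Y_j$ be the average of $X_j-X_{j-1}$ over these trials. Return $(W/N)\sum_j\bar Y_j$.

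**Theorem 5 (Correctness and query complexity; proved in Appendix D).** *Under Assumption 1, SEAM makes $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ nonadaptive queries and returns $\Phi_{[N]}/N\pm\varepsilon$ with probability at least $9/10$. The queries do not depend on $\lambda\in[1,2]$.*

**Theorem 6 (Lipschitz regression; proved in Appendix D).** *For every $L$ and $\mathcal D$, the value $\operatorname{opt}(\mathcal F_L)$ can be estimated within $\varepsilon$ using $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ nonadaptive label requests from a pool of size $O((1+L)/\varepsilon^2)$.*

For Lipschitz regression with the absolute loss, each term is computed by linear programs on the queried points alone.

## 5 Variation and Sobolev balls

For $p>1$, let $\mathcal S_{p,S}$ consist of the absolutely continuous $f:[0,1]\to[0,1]$ with $\int|f'|^p\le S$. Let $\mathcal S_{1,S}$ consist of the functions $[0,1]\to[0,1]$ with total variation at most $S$. These constraints are global, but a Lagrange multiplier turns them into chain models. One set of queries serves a whole dyadic range of multipliers, so many budgets can be handled together.

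**Theorem 7 (The error curve; proved in Appendix E).** *Let $p\ge1$, $0<S_0\le S_1$ and $\rho=\log(2S_1/(\varepsilon S_0))$. A nonadaptive algorithm estimates $\operatorname{opt}(\mathcal S_{p,S})$ within $\varepsilon$, simultaneously for all $S\in[S_0,S_1]$, using*
$$O\bigl(\rho\log(\rho/\varepsilon)\,\varepsilon^{-2}\log^4(1/\varepsilon)\bigr)$$
*labels from a pool of size $O((1+S_1^{1/p})^2/\varepsilon^2)$. For a single budget this is $O(\varepsilon^{-2}\log^6(1/\varepsilon))$ labels, independently of $S$ and $p$.*

## 6 Lower bounds

The usual two-coin argument shows that the exponent in Theorems 6 and 7 cannot be lowered.

**Proposition 8 (Optimal exponent; proved in Appendix F).** *For the absolute loss and $\varepsilon\le1/12$, estimating the optimal error of any of these classes takes $\Omega(\varepsilon^{-2})$ labels, even adaptively.*

One might expect the same exponent for every class assembled from simple pieces along a line. This is false. For a class $\mathcal H$ of functions $\mathbb R\to\{0,1\}$, let $\mathcal H_k$ contain the functions that agree with some member of $\mathcal H$ on each of at most $k$ intervals partitioning $\mathbb R$.

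**Theorem 9 (Piecewise classes are harder; proved in Appendix F).** *There are a constant $c>0$ and a class $\mathcal H$ of VC dimension at most $6$ with the following property. For every sufficiently small $\varepsilon$ there is a $k$ such that estimating $\inf_{f\in\mathcal H_k}\Pr(f(x)\ne y)$ within $\varepsilon$ takes $\Omega(\varepsilon^{-2-c})$ labels. This holds for adaptive algorithms, pools of any size, and a known uniform distribution of $x$.*

The proof concatenates small-bias sets (Naor and Naor, 1993) recursively and stores the state of a decoder in the positions of the breakpoints. Andoni et al. (2010) use recursive substitution for edit-distance lower bounds, and our tracking of squared posterior biases is in the spirit of reconstruction on trees (Evans et al., 2000).

## 7 Discussion

Up to logarithms, evaluating the best Lipschitz function on the line takes no more labels than evaluating one given function. Three questions remain. We do not determine the power of $\log(1/\varepsilon)$ in Theorem 6. The proof of Theorem 1 uses the order of the line, and does not cover higher dimensions or penalties on higher derivatives. Finally, the constant in Theorem 9 is small, and we do not know the exact exponent for piecewise classes.

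## Appendix overview

Appendix A illustrates the decomposition on four points. Appendices B and C prove the structural statements, D and E prove the upper bounds, and F proves the lower bounds. We repeatedly use the following consequence of convexity and $\psi_t(0)=0$:
$$\psi_t(\theta d)\le\psi_t(d)\qquad(0\le\theta\le1).\tag{3}$$
All minima in (1) are attained, by compactness and lower semicontinuity. They are finite because constant sequences have no penalty.

## A A worked example

Take labels $(0,0,1,1)$, the absolute loss, and the constraints $|z_{t+1}-z_t|\le1/2$. An interval is flexible exactly when it has at least three positions. The cells are therefore $\{1,2\}$ and $\{3,4\}$, and each has optimal cost zero.

The boundary functions facing the middle edge are
$$w_2a+w_1(a-\tfrac12)_+\qquad\text{and}\qquad w_3(1-b)+w_4(\tfrac12-b)_+.$$
Joining the cells requires $a+(1-b)\ge1/2$, so the seam cost is $\min\{w_2,w_3\}/2$. For unit weights the decomposition reads $\Phi_{[4]}=0+0+1/2$.

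## B Boundary and seam stability

**Proof of Theorem 1.** Reversing the order of the positions preserves Assumption 1. We may thus take $I=\{1,\dots,n\}$ and constrain the right endpoint. Write $V=V_I$ and $V^w=V_I^w$.

*Regularity.* Both functions are convex, being partial minima of convex functions. Given a sequence ending at $a$, add $a'-a$ to every entry and clip to $[0,1]$. The result ends at $a'$, and its penalty is no larger by (3). Hence $V^w$ is $(\sum_tw_t)$-Lipschitz, and $V$ is $n$-Lipschitz.

Since $w$ takes finitely many values, all these functions are differentiable outside one countable set. Fix $a\in(0,1)$ outside that set, and fix a minimiser $z$ for $V(a)$. This $z$ does not depend on $w$.

*An exchange.* For small $\eta>0$, let $\hat z$ be a minimiser for $V^w(a+\eta)$. Define
$$u_t=\Bigl(\min_{s\ge t}(\hat z_s-z_s)\Bigr)_+.$$
The sequence $u$ is nonnegative and nondecreasing, and $u_n=\eta$. Whenever $u_t>0$ we have $z_t+u_t\le\hat z_t$. So $z+u$ and $\hat z-u$ lie in $[0,1]^I$, and they end at $a+\eta$ and $a$ respectively.

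The exchange does not increase the sum of the two penalties. Consider an edge, and let $e=u_{t+1}-u_t$, $d=z_{t+1}-z_t$ and $\hat d=\hat z_{t+1}-\hat z_t$. If $e=0$, neither increment changes. If $e>0$, the minimum defining $u_t$ is attained at $s=t$. Then
$$\hat z_t-z_t\le u_t,\qquad \hat z_{t+1}-z_{t+1}\ge u_{t+1},$$
so $\hat d-d\ge e$. Convexity gives
$$\psi_t(d+e)+\psi_t(\hat d-e)\le\psi_t(d)+\psi_t(\hat d).$$

For the losses, $\hat z_t-u_t\ge z_t$ whenever $u_t>0$, so convexity gives
$$\varphi_t(\hat z_t)-\varphi_t(\hat z_t-u_t)\ge\varphi_t(z_t+u_t)-\varphi_t(z_t).$$
Use $z+u$ as a competitor for $V(a+\eta)$ and $\hat z-u$ as a competitor for $V^w(a)$. Since $w_t\ge0$, the last two displays yield
$$\bigl[V(a+\eta)-V(a)\bigr]-\bigl[V^w(a+\eta)-V^w(a)\bigr]\le\sum_t(1-w_t)\bigl[\varphi_t(z_t+u_t)-\varphi_t(z_t)\bigr].\tag{4}$$

*Passing to derivatives.* Let $g_t\in[-1,1]$ be the right derivative of $\varphi_t$ at $z_t$. If $z_t=1$, then $u_t=0$ and we put $g_t=0$. As $z$ is fixed and $0\le u_t\le\eta$, the right side of (4) equals
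$$\sum_t(1-w_t)g_tu_t+o(\eta).$$
With $u_0=0$, monotonicity of $u$ gives
$$\sum_t(1-w_t)g_tu_t=\sum_s(u_s-u_{s-1})\sum_{t\ge s}(1-w_t)g_t\le\eta M,\qquad M=\max_s\Bigl|\sum_{t\ge s}(1-w_t)g_t\Bigr|.$$
Dividing by $\eta$ and letting $\eta\to0$ shows that $V'(a)-(V^w)'(a)\le M$.

The $g_t$ are deterministic, so $M$ is the largest absolute partial sum of independent centred variables. Doob's $L^2$ inequality gives $\mathbb EM^2\le4v_I$.

The reflection $z\mapsto1-z$ also preserves Assumption 1 and changes the sign of both derivatives. It gives $(V^w)'(a)-V'(a)\le\tilde M$ with $\mathbb E\tilde M^2\le4v_I$. Thus
$$\mathbb E\bigl((V^w)'(a)-V'(a)\bigr)^2\le8v_I$$
for almost every $a$. Finally,
$$\operatorname{osc}(V^w-V)^2\le\int_0^1\bigl((V^w)'(a)-V'(a)\bigr)^2da,$$
and taking expectations proves the theorem. ∎

**Proof of Corollary 2.** Let $V_1^w,V_2^w$ be the boundary functions facing the edge between $I_1$ and $I_2$, and let $\psi$ be the penalty of that edge. Then
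$$\Delta_I(w)=\min_{a,b}\bigl[V_1^w(a)+\lambda\psi(b-a)+V_2^w(b)\bigr]-\min V_1^w-\min V_2^w.$$
Suppose $V_i^w-V_i$ has range $[\alpha_i,\alpha_i+o_i]$. Relative to unit weights, the first minimum changes by an amount in $[\alpha_1+\alpha_2,\ \alpha_1+\alpha_2+o_1+o_2]$. So does the sum of the other two. Hence $|\Delta_I(w)-\Delta_I|\le o_1+o_2$. Theorem 1 bounds the second moment by $2(8v_{I_1}+8v_{I_2})=16v_I$. ∎

## C Cells and cuts

**Proof of Lemma 3.** The lower bound holds because cutting deletes nonnegative penalties.

For the upper bound, concatenate optimal sequences of the blocks. For $i\in A$, let $C_i^+$ be $C_i$ together with the next position, and let $a,b$ be the values at the two ends of $C_i^+$.

Since $C_i^+$ is flexible, it carries a monotone sequence between $0$ and $1$, in the direction of $b-a$, with $\Psi\le|C_i|+1$. Scale its increments by $|b-a|$ and start it at $a$. The result runs monotonically from $a$ to $b$, so it stays in $[0,1]$. By (3) it still has $\Psi\le|C_i|+1$.

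Substitute this sequence on $C_i^+$. At most $|C_i|-1$ values change, each adding at most one to the loss. Compared with the sum of the block optima, the cost grows by at most
$$2(|C_i|+1)+|C_i|-1\le4|C_i|.$$
The substitutions are compatible: they use disjoint sets of edges and never change the first position of a cell. ∎

For the next proof, let $\sigma_t$ be independent uniform signs and let $\|\cdot\|$ be the $L^2$ norm. We use two inequalities from Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12).

- *Symmetrisation.* For independent centred processes $Z_t(\cdot)$,
$$\Bigl\|\sup_z\Bigl|\sum_tZ_t(z)\Bigr|\Bigr\|\le2\Bigl\|\sup_z\Bigl|\sum_t\sigma_tZ_t(z)\Bigr|\Bigr\|.$$
- *Contraction.* For a bounded set $U\subset\mathbb R^n$ and $1$-Lipschitz maps $\chi_t$ with $\chi_t(0)=0$,
$$\Bigl\|\sup_{u\in U}\Bigl|\sum_t\sigma_t\chi_t(u_t)\Bigr|\Bigr\|\le2\Bigl\|\sup_{u\in U}\Bigl|\sum_t\sigma_tu_t\Bigr|\Bigr\|.$$

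**Proof of Lemma 4.** Let $z$ attain $\Phi_C$. Comparison with a constant sequence gives $\Psi_C(z)\le|C|$. Let $P_+$ and $P_-$ be the total upward and downward variations of $z$.

If $P_+\ge1$, keep only the positive increments and divide them by $P_+$. By (3), this gives a nondecreasing sequence from $0$ to $1$ with $\Psi_C\le|C|$. The same applies to $P_-$. As $C$ is not flexible, $\min\{P_+,P_-\}<1$. Also $|P_+-P_-|\le1$, so $P_++P_-<3$. This proves $\Lambda_C=\Phi_C$.

With suprema taken over sequences in $[0,1]^C$ of variation at most $3$,
$$|\Lambda_C(w)-\Lambda_C|\le\Bigl|\sum_t(w_t-1)\varphi_t(0)\Bigr|+\sup_z\Bigl|\sum_t(w_t-1)\bigl(\varphi_t(z_t)-\varphi_t(0)\bigr)\Bigr|.$$
The first term has norm at most $\sqrt{v_C}$.

Given $w$, each summand of the second term is a $1$-Lipschitz function of $(w_t-1)z_t$ that vanishes at zero. Symmetrisation, followed by contraction conditionally on $w$, bounds the norm of that term by
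$$4\Bigl\|\sup_z\Bigl|\sum_t\sigma_t(w_t-1)z_t\Bigr|\Bigr\|.$$
By summation by parts, this supremum is at most $1+3$ times the largest absolute partial sum of the variables $\sigma_t(w_t-1)$. Doob's inequality bounds the norm of that largest sum by $2\sqrt{v_C}$. The total is $(1+4\cdot4\cdot2)\sqrt{v_C}=33\sqrt{v_C}$. ∎

## D Correctness and label complexity

**Proof of Theorem 5.** *Decomposition.* The cells of the chosen residue class have total size at most $N/2^D\le\varepsilon N/16$. Each block has at most $2^D$ cells, so the trees of step 3 exist and $W\le(D+1)N$. For unit weights, the terms of a tree telescope to the optimum of its block. Lemma 3 therefore gives
$$\Bigl|\Phi_{[N]}-\sum_\nu T_\nu\Bigr|\le\varepsilon N/4.\tag{5}$$

*Mean square error.* First ignore the cutoff in step 6. For the random node of a trial put $X_*=T_\nu/|I_\nu|$, so that $W\,\mathbb EX_*=\sum_\nu T_\nu$. Since $0\le T_\nu\le\Phi_{I_\nu}\le|I_\nu|$, we have $X_*\in[0,1]$. Corollary 2, Lemma 4 and (2) give
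$$\mathbb E(X_j-X_*)^2\le\kappa2^{-j}.$$
This also holds for $X_0=0$. Consequently $\mathbb E(X_j-X_{j-1})^2\le6\kappa2^{-j}$, and $\operatorname{Var}\bar Y_j\le6\kappa2^{-J}$.

The expectations telescope to $\mathbb EX_J$, and $(\mathbb EX_J-\mathbb EX_*)^2\le\kappa2^{-J}$. The levels are independent. As an estimate of $\sum_\nu T_\nu/N$, the output thus has mean square error at most
$$(D+1)^2(6J+1)\kappa2^{-J}\le\varepsilon^2/40.$$
Its error exceeds $3\varepsilon/4$ with probability less than $1/20$. Outside that event, (5) gives accuracy $\varepsilon$.

*Queries.* The expected number of nonzero weights is at most $\frac32J2^J$. By Markov's inequality, the cutoff applies with probability at most $1/20$.

We have $D=O(\log(1/\varepsilon))$. Minimality of $J$ gives $J=O(\log(1/\varepsilon))$ and $2^J=O(D^2J/\varepsilon^2)$. Hence $30J2^J=O(\varepsilon^{-2}\log^4(1/\varepsilon))$. The choice of queries uses neither the losses nor $\lambda$. ∎

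**Proof of Theorem 6.** The class $\mathcal F_L$ has a uniform-norm $\delta$-cover of log-cardinality $O((1+L)/\delta)$. To see this, round the values on a grid of spacing proportional to $\delta/(1+L)$, and note that each rounded value leaves $O(1)$ choices for the next. The same bound holds for the loss class, because $\ell$ is $1$-Lipschitz.

For a $[0,1]$-valued class with uniform covering numbers $\mathcal N(\delta)$, Dudley's inequality bounds the expected largest deviation of empirical from true means by
$$O\Bigl(N^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(\delta)}\,d\delta\Bigr)$$
(van der Vaart and Wellner, 1996, Section 2.14). Here this is $O(\sqrt{(1+L)/N})$. So with $N=O((1+L)/\varepsilon^2)$, the optimum on the fully labeled pool is within $\varepsilon/2$ of $\operatorname{opt}(\mathcal F_L)$ with probability at least $9/10$.

By linear interpolation, the restrictions of $\mathcal F_L$ to the sorted pool are exactly the $z\in[0,1]^N$ with $|z_{t+1}-z_t|\le L(x_{t+1}-x_t)$. This includes the case of repeated points. The pool optimum is therefore $\Phi_{[N]}/N$. Apply Theorem 5 with accuracy $\varepsilon/2$. ∎

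## E Global budgets

**Proof of Theorem 7.** *Reduction to the pool.* Every member of $\mathcal S_{p,S_1}$ has variation at most $S_1^{1/p}$. Symmetrisation, contraction and summation by parts, as in Appendix C, bound the expected uniform deviation of its empirical losses by $O((1+S_1^{1/p})/\sqrt N)$. With the stated pool size, all pool optima are within $\varepsilon/2$ of their population values with probability at least $9/10$.

Put $\psi_t(d)=|d|^p/(x_{t+1}-x_t)^{p-1}$. At repeated points, let $\psi_t$ instead be $0$ at $d=0$ and $\infty$ elsewhere. By Jensen's inequality and linear interpolation, $N$ times the pool optimum for budget $S$ is
$$F(S)=\min\Bigl\{\sum_t\varphi_t(z_t):z\in[0,1]^N,\ \Psi_{[N]}(z)\le S\Bigr\}.$$
The function $F$ is convex and nonincreasing on $[0,\infty)$, with values in $[0,N]$. At $S>0$ it therefore has a subgradient $-\mu_S$ with $0\le\mu_S\le N/S$.

*Duality.* For $\mu>0$, let $G(\mu)=\min_z\sum_t\varphi_t(z_t)+\mu\Psi_{[N]}(z)$. Testing a minimiser for $F(S)$ gives $G(\mu)-\mu S\le F(S)$.

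Now let $\mu\ge\mu_S$. A sequence with finite penalty $s=\Psi_{[N]}(z)$ has objective at least $F(s)+\mu_Ss\ge F(S)+\mu_SS$. Hence
$$G(\mu)-\mu S\ge F(S)-(\mu-\mu_S)S.$$

Take a geometric grid of ratio $1+\varepsilon/4$, starting at $\varepsilon N/(4S_1)$ and ending at its first point above $N/S_0$. For each $S\in[S_0,S_1]$, the least grid point $\mu\ge\mu_S$ satisfies $(\mu-\mu_S)S\le\varepsilon N/4$. So the maximum of $G(\mu)-\mu S$ over the grid is within $\varepsilon N/4$ of $F(S)$.

*Estimation.* The grid has $O(\rho/\varepsilon)$ points and is covered by $O(\rho)$ ranges $[\mu_0,2\mu_0]$. For each range, run SEAM with penalties $\mu_0\psi_t$ and accuracy $\varepsilon/4$. The same queries serve every multiplier in the range.

Repeat $O(\log(\rho/\varepsilon))$ times and take the median at each grid point. By a union bound, all values $G(\mu)/N$ are then known within $\varepsilon/4$ with probability at least $9/10$. The three errors add up to $\varepsilon$. ∎

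## F Proofs of the lower bounds

**Proof of Proposition 8.** Let $y$ be Bernoulli with mean $\alpha\le1/2$, independently of $x$. The prediction $z$ has expected loss $\alpha+(1-2\alpha)z$, so the optimum is $\alpha$. An estimator must distinguish $\alpha=1/4$ from $\alpha=1/4+3\varepsilon$. Each new label contributes at most $48\varepsilon^2$ to the relative entropy of the second transcript distribution with respect to the first. Their total variation distance must be at least $1/3$, so Pinsker's inequality requires at least $1/(216\varepsilon^2)$ labels. ∎

### F.1 Two lists of words

**Lemma 10.** *There are integers $R\ge B\ge4$ and lists $\mathcal W_+,\mathcal W_-$, each of $R$ words in $\{\pm1\}^B$, with two properties.*

1. *Words from different lists differ in at least $B/4$ coordinates.*
2. *For $\theta\in(-1,1)^B$, let $A_\pm(\theta)$ be the average of $\prod_i(1+\theta_i\omega_i)$ over $\omega\in\mathcal W_\pm$. Then*
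$$\Bigl(\frac{A_+(\theta)-A_-(\theta)}{A_+(\theta)+A_-(\theta)}\Bigr)^2\le\frac{\|\theta\|_2^2}{32}.$$

**Proof.** Take $B$ large, $R=\lceil e^{B/20}\rceil$ and $\eta=e^{-B/50}$. Draw all words independently and uniformly. By Hoeffding's inequality, property 1 fails with probability at most $R^2e^{-B/8}$. Similarly, the probability that some nonempty product of coordinates has an average exceeding $\eta$ in absolute value, over either list, is at most $2^{B+2}e^{-R\eta^2/2}$. Both bounds tend to zero. Fix lists for which neither event occurs.

Property 2 is immediate if $\|\theta\|_2^2\ge32$. Otherwise, expanding the product gives, for large $B$,
$$|A_\pm-1|\le\eta\bigl(e^{\|\theta\|_1}-1\bigr)\le\eta\sqrt B\,e^{\sqrt{32B}}\|\theta\|_2\le\|\theta\|_2/12<1/2.$$
Thus $A_++A_-\ge1$ and $|A_+-A_-|\le\|\theta\|_2/6$. ∎

### F.2 Hidden signs and guesses

Fix these lists and a height $h\ge1$. Put
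$$K=4R,\qquad k=B^h,\qquad\beta=\tfrac12K^{-h-1},\qquad\Gamma=\beta(B/4)^h\le1.$$

Consider the complete $B$-ary tree of height $h$, with leaves $1,\dots,k$ in order. Give the root a uniformly random sign. Each internal node $\nu$, with sign $\xi_\nu$, independently draws a uniform word from $\mathcal W_{\xi_\nu}$. The coordinates of this word are the signs of its children.

A *guess* for leaf $t$ selects a list entry for each of its $h$ proper ancestors. The root's entry must come from $\mathcal W_+$. Every other entry must come from the list named by the sign that the parent's selected word assigns to that node. A guess thus assigns a sign to every node on the path to $t$, including $t$, and always assigns $+$ to the root.

Number the entries of the two lists $0,\dots,2R-1$. At the boundary between leaves $t$ and $t+1$, a guess for either leaf has the *code*
$$\sum_j n_jK^{j-h-1}\in[0,1).$$
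Here $j$ ranges over the heights of the common ancestors of the two leaves, and $n_j$ is the number of the entry selected at height $j$. If two guesses differ at a common ancestor of height $j$, their codes differ by at least $\frac12K^{j-h-1}=\beta K^j$. This follows by considering the highest differing digit, since $(2R-1)/(K-1)\le1/2$.

Given one guess per leaf, let $s_t$ and $s'_t$ be the codes of leaves $t$ and $t+1$ at their shared boundary. Define the *cost* of the guesses as
$$\sum_{t<k}|s_t-s'_t|+\beta\cdot\#\{t:\text{the guessed sign of }t\text{ is not }\xi_t\}.$$

**Lemma 11.** *If the root sign is $+$, some guesses have cost $0$. If it is $-$, all guesses have cost at least $\Gamma$.*

**Proof.** In the first case, guess the entries actually drawn.

For the second case we prove the following by induction on $j$. If every leaf below a node $\nu$ of height $j$ guesses the wrong sign for $\nu$, then the cost terms within its subtree sum to at least $\beta(B/4)^j$. This is clear for $j=0$.

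Let $j\ge1$. If two consecutive leaves below $\nu$ select different entries for $\nu$, their boundary costs at least $\beta K^j\ge\beta(B/4)^j$. Otherwise all select the same entry, from the wrong list. By Lemma 10, it assigns the wrong sign to at least $B/4$ children. Apply the induction hypothesis to their disjoint subtrees.

When the root sign is $-$, every guess is wrong at the root, and the lemma follows. ∎

### F.3 Proof of Theorem 9

*The distribution.* Give each leaf five consecutive zones on the line: a guard of length $3$, an entry zone, a data zone and an exit zone of length $1$ each, and a second guard of length $3$. Between consecutive leaves place a junction of length $2$. Let $x$ be uniform on the resulting interval of length $11k-2$.

In the data zone of leaf $t$, let $\Pr(y=1\mid x)=(1+\beta\xi_t)/2$. Everywhere else let $y=1$.

*The class.* For each leaf and each guess for it, include one hypothesis. Let $s'$ and $s$ be the codes of the guess at the leaf's left and right boundaries. Use $s'=1$ for the first leaf and $s=0$ for the last. The hypothesis equals $1$ exactly on the following sets:

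- the final part of length $2(1-s')$ of the left junction, the left guard, and the initial part of length $s'$ of the entry zone;
- the data zone, if the guessed sign of the leaf is $+$;
- the final part of length $1-s$ of the exit zone, the right guard, and the initial part of length $2s$ of the right junction.

Place the constructions for different $h$ on disjoint parts of $\mathbb R$, and let $\mathcal H$ contain all their hypotheses. Each is the indicator of a union of at most three intervals, so $\mathcal H$ has VC dimension at most $6$. The class does not depend on the hidden signs.

*The gap.* We measure expected error in units of length, and put $E_0=(k-1)+k(1-\beta)/2$.

Suppose leaves $t$ and $t+1$ each use one hypothesis, on a piece containing their three middle zones. The exit zone of $t$ contributes error $s_t$, and the entry zone of $t+1$ contributes $1-s'_t$. Hypotheses of other leaves vanish on the junction between them, so it contributes at least $2(s'_t-s_t)_+$. These three amounts sum to
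$$1+|s_t-s'_t|.\tag{6}$$
A data zone always contributes at least $(1-\beta)/2$. It contributes $\beta$ more if it is predicted with the wrong sign.

If the root sign is $+$, take guesses of cost zero and switch hypotheses at offset $2s_t$ in each junction. This is a member of $\mathcal H_k$ with error $E_0$.

Now suppose the root sign is $-$, and take any $f\in\mathcal H_k$. Call a leaf *regular* if exactly one piece of $f$ uses a hypothesis of that leaf, and this piece contains its three middle zones. Among the other leaves, let $m_0$ have no such piece, $m_1$ exactly one, and $m_2$ several. There are at most $k$ pieces, so $m_2\le m_0$.

Only a leaf's own hypotheses predict $1$ on its guards. A leaf counted by $m_0$ therefore loses both guards. A leaf counted by $m_1$ loses at least one, because an interval meeting both guards contains the middle zones. With $m=m_0+m_1+m_2$, the guards contribute at least $6m_0+3m_1\ge3m$.

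At least $k-1-2m$ boundaries lie between regular leaves, and (6) applies to each. The error of $f$ is thus at least $E_0+m$. If $m\ge1$, this is at least $E_0+\Gamma$. If $m=0$, the same lower bound follows from (6) and Lemma 11.

The normalised optima in the two cases are therefore separated by at least $\Gamma/(11k)=3\varepsilon_h$, where
$$\varepsilon_h=\beta4^{-h}/33.$$
An estimator with accuracy $\varepsilon_h$ recovers the root sign with probability at least $2/3$.

*The number of labels.* Suppose it requests at most $q$ labels. Condition on its coins and on the unlabeled pool, which are independent of the signs. Write labels as $\pm1$. Let $\tau_t$ be the number of distinct pool points queried in the data zone of $t$, and let $Z_t$ be the sum of their labels.

Even for adaptive requests, the likelihood of the transcript, as a function of the leaf signs, is proportional to
$$\prod_t(1+\theta_t\xi_t),\qquad\theta_t=\tanh(Z_t\operatorname{artanh}\beta).$$
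For an internal node define $\theta_\nu=(A_+-A_-)/(A_++A_-)$, evaluated at the values of its children. By induction, the part of the likelihood below $\nu$, averaged conditionally on $\xi_\nu$, is proportional to $1+\theta_\nu\xi_\nu$. So $\theta_{\rm root}$ is the posterior mean of the root sign.

The success probability is at most $(1+\mathbb E|\theta_{\rm root}|)/2$, where the expectation is now over all randomness. Hence $\mathbb E\theta_{\rm root}^2\ge1/9$. On the other hand, Lemma 10 gives, for every transcript,
$$\theta_{\rm root}^2\le32^{-h}\sum_t\theta_t^2.$$

Write $Z_t=M_t+\beta\xi_t\tau_t$. Given the signs, $M_t$ is the final value of a martingale with $\mathbb EM_t^2\le\mathbb E\tau_t$. Since $\operatorname{artanh}\beta\le2\beta$ and $\min\{1,a\}\le\sqrt a$ for $a\ge0$,
$$\theta_t^2\le\min\{1,4\beta^2Z_t^2\}\le8\beta^2M_t^2+\min\{1,8\beta^4\tau_t^2\}\le8\beta^2M_t^2+3\beta^2\tau_t.$$
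Summing over $t$ yields $1/9\le11\beta^2q\,32^{-h}$, that is,
$$q\ge\frac{32^h}{99\beta^2}=\frac{2^h}{99\cdot33^2\,\varepsilon_h^2}.$$

Finally, $\varepsilon_h^{-1}=66K(4K)^h$, so $q=\Omega(\varepsilon_h^{-2-c})$ with $c=1/\log_2(4K)$. For a given small $\varepsilon$, take the largest $h$ with $\varepsilon_h\ge\varepsilon$. Then $\varepsilon_h<4K\varepsilon$, and $q=\Omega(\varepsilon^{-2-c})$. ∎
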